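# When Perfect Self-Verification Fails: A Tight Collapse Threshold and a Gibbs Law for Low-Temperature Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-verification retrains a model on the best of $N$ self-generated labels, as judged by the frozen base model. Fu et al. [2025] bound the error of this loop over arbitrarily many generations, with only logarithmic dependence on the weight scale. We determine what the mechanism can achieve for binary linear softmax classifiers. Inputs are uniform on a sphere of fixed dimension, each generation has $n$ samples, the logit scale satisfies $B\ge Cn\log N$, and the base model is always right. For every rotation-equivariant learner and every per-example rule for choosing a candidate, the long-run error is at least of order $\min\{1,B/(n^2\log N)\}$. Maximum likelihood at fixed logit scale with self-verification attains this order. In the critical window $B\asymp n^2\log N$, its long-run law converges to a Gibbs distribution whose energy is the test error, and we identify the temperature exactly. We also show that ordinary norm-bounded logistic regression can fall to chance level despite a perfect verifier and $2^n$ candidates per input. This refutes the input-averaged form of the bound of Fu et al.

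## 1 Introduction

Models trained repeatedly on the outputs of their predecessors can lose what the first model knew, a failure called *model collapse* [Shumailov et al., 2024]. Fu et al. [2025] study a remedy that needs no new real data. For each input, the current model proposes $N$ labels, the frozen base model picks one, and the next model is fitted to the picks by maximum likelihood. For binary labels their condition on $N$ is met by $N=2$. Their bound for transformers then has the form $\tilde O(n^{-1/2})+O(1/N)$ plus a calibration error, and the weight scale enters only through a logarithm.

A verifier, however, can only pick a label that was proposed. A confident model proposes the same label $N$ times unless the input lies very near its decision boundary. Meanwhile, every refit moves that boundary at random. The long-run error depends on how a small correction competes with this noise.

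We compute both effects for binary linear softmax classifiers with uniform inputs on a sphere of fixed dimension, a perfect base model, and logit scale $B\ge Cn\log N$. The contributions are as follows.

1. **A Lower Bound for All Verifiers and Equivariant Learners.** No per-example selection rule, combined with any rotation-equivariant learner, keeps the error below order $\min\{1,B/(n^2\log N)\}$ (Theorem 1).

2. **The Full Error Curve.** For self-verified maximum likelihood at fixed logit scale, the root-mean-square error after $T$ generations has order $\min\{1,\sqrt T/n,B/(n^2\log N)\}$ (Theorem 2). Holding the error at $\varepsilon\in[C/n,c]$ takes $\exp(\Theta(1+B/(n^2\varepsilon)))$ candidates (Corollary 1).

3. **An Exact Law at the Threshold.** When $(n^2/B)\sum_{j<N}1/j$ has a finite limit, the long-run law of the same loop converges to a density proportional to $e^{-\beta\,\mathrm{Err}}$, with $\beta$ determined exactly (Theorem 3).

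4. **Collapse of Ordinary Logistic Regression.** Over a finite horizon, the lower bound persists when maximum likelihood may choose any weight norm up to $B$ (Theorem 4). This gives a counterexample to the input-averaged form of the bound of Fu et al. (Corollary 2).

## 2 Related Work

Several analyses show that verification stabilizes recursive training. Ferbach et al. [2024] prove that curated retraining maximizes reward at the population level. Yi et al. [2025] prove contraction toward the verifier's parameter in linear regression. Liu et al. [2026] give finite-sample guarantees for rejection sampling, assuming that acceptance rates on most prompts are comparable to the average rate. Amin et al. [2025] obtain convergence with an external weak labeler.

The negative results we know of have other causes than ours. Barzilai and Shamir [2025] construct families on which unverified iterative maximum likelihood collapses. Qiao et al. [2026] study the diversity lost to a biased verifier. The lower bound of Huang et al. [2025] for sharpening, and that of Fu et al. [2026] for one self-rewarding update, are driven by poor coverage in the base model. In our setting the verifier is perfect and the base coverage coefficient is at most 2.

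The limit in Theorem 3 has classical relatives. Iterated Bayesian learning converges to the prior [Griffiths and Kalish, 2007]. Weak selection against genetic drift produces Gibbs laws [Wright, 1931; Sella and Hirsh, 2005]. Gibbs laws in the test error also describe perceptrons trained at an imposed high temperature [Seung et al., 1992]. Here the temperature arises from retraining itself. Our proofs use Le Cam's two-point argument, exponential drift functions [Hajek, 1982] and diffusion approximation [Stroock and Varadhan, 1979]. Lemma 2 is a nonregular analogue of the classical fact that consistency fixes an average of the influence function [Hampel et al., 1986].

## 3 Preliminary

**Model and Test Error.** Fix $d\ge2$. Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ and $\mu$ its uniform distribution. For $u\in\mathbb S$ and $y\in\{\pm1\}$, put

$$\mathcal G_u(y\mid x)=\sigma(By\langle u,x\rangle),\qquad \sigma(s)=\frac1{1+e^{-s}}.$$

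The logit scale $B$ is the weight norm divided by the softmax temperature. The base model is $\mathcal G_{u_0}$, and the true label is its prediction $y^*(x)=\operatorname{sgn}\langle u_0,x\rangle$. The test error of $\mathcal G_u$ is

$$\mathrm{Err}(u)=\mu\{x:\operatorname{sgn}\langle u,x\rangle\ne y^*(x)\}=\angle(u,u_0)/\pi .$$

**Recursive Training Loops.** Generation $t$ draws $n$ fresh inputs from $\mu$. For each input $x$ it draws $N\ge2$ independent candidates from $\mathcal G_{u_{t-1}}(\cdot\mid x)$ and keeps one. A learner turns the $n$ labeled examples into $u_t\in\mathbb S$.

**Self-Verification.** This rule keeps a candidate of largest base probability, so it returns $y^*(x)$ whenever that label was proposed. It is the rule of Fu et al. with margin $\gamma=0$, as used in their experiments.

**Notation.** The constants $c,C$ and those hidden in $O,\lesssim,\asymp$ depend only on $d$, unless stated otherwise. We write

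$$H=\sum_{j=1}^{N-1}\frac1j\asymp\log N,\qquad \eta=\frac HB,\qquad k=n\eta,\qquad r_*=\min\Big\{1,\frac{B}{n^2H}\Big\}.$$

## 4 Main Results: The Limits of Self-Verification

### 4.1 Assumptions and Definitions

**Definition 1** (Selection Rule). A selection rule receives an input and its $N$ candidates and returns one of the candidates. It may be randomized, may know $u_0$, and may depend on all earlier generations. Within a generation, the same rule is applied independently to each example.

This covers the filter of Fu et al. for every margin $\gamma$, as well as ensembles and external oracles.

**Definition 2** (Equivariant Learner). An equivariant learner is a randomized map $A$ from the signed inputs $a_j=y_jx_j$ to $\mathbb S$. For every orthogonal $Q$, the output $A(Qa_1,\dots,Qa_n)$ must have the law of $QA(a_1,\dots,a_n)$. Every generation uses the same $A$ with fresh randomness.

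The main example is *maximum likelihood*, which maximizes $\sum_j\log\sigma(B\langle u,a_j\rangle)$ over $u\in\mathbb S$. Ties are broken by a fixed measurable rule applied in a uniformly random orthonormal frame.

**Assumption 1** (Low Temperature). We have $n\ge1/c_0$ and $nH/B\le c_0$, where $c_0=c_0(d)>0$ is a sufficiently small constant.

Under this assumption $r_*$ ranges from order $1/n$, the error of a single refit, up to $1$.

### 4.2 Model Collapse under Arbitrary Verification

**Theorem 1** (Universal Lower Bound). *Under Assumption 1, for every selection rule, every equivariant learner and every $T\ge1$,*

$$\max_{t\in\{T-1,T\}}\mathbb E\big[\min\{\mathrm{Err}(u_t),r_*\}^2\big]\gtrsim\min\Big\{\frac T{n^2},\,r_*^2\Big\}.$$

*In particular, $\limsup_{T\to\infty}\mathbb E\,\mathrm{Err}(u_T)\gtrsim r_*$.*

**Remark 1. Why the Learner Cannot Help.** Selection changes labels only in a band of width about $\eta$ around the current boundary. Lemma 2 shows that, to first order, an equivariant learner's mean response to any such change equals its response to a rotation of the teacher by an angle $O(\eta)$. Equivariance determines the response to a rotation. The learner therefore cannot amplify the verifier's signal, and it cannot avoid noise of size $1/n$.

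### 4.3 Self-Verification Attains the Lower Bound

**Theorem 2** (Error Curve). *Under Assumption 1, maximum likelihood with self-verification satisfies, for every $T\ge1$,*

$$\big(\mathbb E\,\mathrm{Err}(u_T)^2\big)^{1/2}\asymp\min\Big\{1,\ \frac{\sqrt T}{n},\ \frac{B}{n^2\log N}\Big\}.$$

**Corollary 1** (Verification Budget). *Let $B\ge Cn$ and $C/n\le\varepsilon\le c$. Let $N_\varepsilon$ be the least $N\ge2$ for which some selection rule and some equivariant learner achieve $\sup_T\mathbb E\,\mathrm{Err}(u_T)\le\varepsilon$. Then*

$$\log N_\varepsilon\asymp1+\frac{B}{n^2\varepsilon},$$

*and maximum likelihood with self-verification attains this order.*

**Remark 2. Candidates versus Samples.** Below the collapse threshold and within Assumption 1, the error plateau decreases like $1/\log N$. Doubling $n$ changes $B/(n^2\log N)$ as much as raising $N$ to the fourth power. Fu et al. suggest richer verifiers as future work. In this model, no selection rule improves on theirs by more than a constant factor.

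### 4.4 The Gibbs Law at the Threshold

Let $c_d^{-1}=\int_{-\pi/2}^{\pi/2}\cos^{d-2}\phi\,d\phi$, and let $dw$ be the uniform distribution on the unit sphere of $\mathbb R^{d-1}$. Take a Poisson process of points $(z_i,w_i)$ with intensity $2c_d\,dz\,dw$ on $z>0$, and define

$$Z=\arg\max_{h\in\mathbb R^{d-1}}\min_i\,(z_i+\langle h,w_i\rangle),\qquad \kappa_d=(d-1)\int|\langle w,e_1\rangle|\,dw,\qquad K_d=\frac{2\pi(d-1)\kappa_d}{\mathbb E|Z|^2}.$$

Appendix F shows that $Z$ is well defined, that $0<K_d<\infty$, and that $K_2=4/\pi$.

**Theorem 3** (Gibbs Law). *Fix $d$. Let $n\to\infty$, with $B,N,T$ depending on $n$ so that $n^2H/B\to\omega\in[0,\infty)$ and $T/n^2\to\infty$. For maximum likelihood with self-verification, $u_T$ converges in distribution to*

$$\pi_\beta(du)\propto e^{-\beta\,\mathrm{Err}(u)}\mu(du),\qquad\beta=K_d\,\omega .$$

*If $\omega=0$, this holds for every selection rule, and $\mathbb E\,\mathrm{Err}(u_T)\to1/2$. If $d=2$ and $\omega>0$, then*

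$$\mathbb E\,\mathrm{Err}(u_T)\to\frac1\beta-\frac1{e^\beta-1},\qquad\beta=\frac{4\omega}\pi .$$

**Remark 3. Proof Sketch of Theorems 2 and 3.** Self-verification moves the model toward $u_0$ by about $\kappa_dH/B$ per generation on average. This drift does not grow with the error, because mistakes far from the current boundary are almost never corrected. Refitting adds isotropic noise of variance about $\mathbb E|Z|^2/n^2$. The plateau has the order of variance divided by drift. A drift of constant speed toward $u_0$ is a multiple of $-\nabla\mathrm{Err}$, so the rescaled loop is a Langevin diffusion on the test error.

## 5 Application to Norm-Bounded Softmax Models

Fu et al. bound the weights rather than fixing their norm. Accordingly, let *norm-bounded maximum likelihood* fit $\sigma(y\langle\theta,x\rangle)$ over the ball $|\theta|\le B$, starting from $\theta_0=Bu_0$. This is a two-label softmax output layer on fixed features. We write $\mathcal G_t$ for the resulting models and break ties as before. The learner is now free to be less confident, but separable data drive it to the boundary of the ball.

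**Theorem 4** (Norm-Bounded Maximum Likelihood).

*(a) Under Assumption 1, every selection rule gives $\sup_T\mathbb E\,\mathrm{Err}(\mathcal G_T)\gtrsim r_*$.*

*(b) Under the hypotheses of Theorem 3, its conclusions hold for the direction of $\theta_T$ if, in addition, either $T(nH/B)^2\to0$, or $d\ge3$ and $T=o(n^{5/2})$.*

Theorem 3 of Fu et al. asserts that

$$\mathrm{Err}(\mathcal G_T)\lesssim\epsilon(\gamma)+\frac{D_{\rm TV}}\tau+\frac{\log(1/\tau)}N\Big[1+\frac{D_{\rm TV}}{C_0}\log\frac1{D_{\rm TV}}+C_\gamma\Big(\frac{\log(1/C_0)}{NC_0}\Big)^T\Big].\tag{1}$$

To define its terms, let $\boldsymbol y_\gamma^+(x)$ be the set of labels whose base log-probability is within $\gamma$ of the largest. Then:

- $C_0=\min_{x,t}\max_y\mathcal G_t(y\mid x)$ and $C_\gamma=\mathbb E_x[1/\mathcal G_0(\boldsymbol y_\gamma^+\mid x)]$.
- $\epsilon(\gamma)$ bounds the test error conditional on $\mathcal G_T(\boldsymbol y_\gamma^+\mid x)\ge1-\tau$.
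- $D_{\rm TV}$ is the total variation error per generation. Their transformer theorem uses it averaged over inputs.

**Corollary 2** (Collapse with $2^n$ Candidates). *Fix $d\ge2$, $\gamma\ge0$ and $\tau\in(0,1/2)$. Run the loop of Fu et al. with norm-bounded maximum likelihood and $B=n^4$, $N=2^n$, $T=n^3$. Then $\mathbb E\,\mathrm{Err}(\mathcal G_T)\to1/2$. Yet $C_0\ge1/2$ and $C_\gamma\le2$, and with probability tending to one:*

- *one can take $\epsilon(\gamma)=1/n$;*
- *for all $t\le T$, the input-averaged total variation distance from $\mathcal G_t$ to $\mathcal G_{t-1}$, and to the verified label distribution, is $O(\log n/n)$.*

*Hence (1) is false when $D_{\rm TV}$ is an input-averaged bound.*

**Remark 4. Comparison with Previous Work.** The proof of (1) uses $C_0\le\mathcal G_t(\boldsymbol y^+_\gamma\mid x)$. But $C_0$ measures confidence in the model's own prediction, which may differ from the verifier's. If $C_0$ is redefined to make that inequality true, its worst-case value in our model is $\sigma(-B)$, and the condition of Fu et al. becomes $N\gtrsim Be^B$. Corollary 1 shows that exponential dependence on $B$ is unavoidable and that the correct exponent is $B/(n^2\varepsilon)$. Corollary 2 does not contradict a version of (1) that assumes small total variation at every input.

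## 6 Conclusion

For low-temperature linear classifiers on the sphere, the long-run effect of self-verification is governed by $n^2\log N/B$. A small value leads to collapse even with a perfect verifier. A large value gives an error plateau whose order no selection rule or equivariant learner can improve. Between the two, maximum likelihood approaches a Gibbs distribution in the test error. General guarantees for self-verification must therefore control how often later models still propose the verifier's answer.

# Appendix

## A Overview

Appendix B lists limitations, and Appendix C analyzes one generation. Appendices D–G prove Theorems 1–4 and the corollaries.

In one-generation statements we condition on the past. The current model is $u$, the next model is $u'$, and $P$ is the projection onto $u^\perp$. We write $u_0=\cos\alpha\,u+\sin\alpha\,v$, where $\alpha=\angle(u,u_0)$ and $v\perp u$ is a unit vector. If $u=\pm u_0$, the choice of $v$ is arbitrary. A point $a\in\mathbb S$ has coordinates

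$$a=\sin\phi\,u+\cos\phi\,w,\qquad z=\sin\phi,\qquad d\mu=c_d\cos^{d-2}\phi\,d\phi\,dw,$$

with $w$ on the equator $\mathbb S\cap u^\perp$. Put $m(s)=\min\{1,Ne^{-|s|}\}$. Since $|z|\ge2|\phi|/\pi$ and $1+\log N\le2H$,

$$\int|\phi|^p\,m(Bz)\,d\mu\lesssim\eta^{p+1}\qquad(0\le p\le2).\tag{2}$$

The constant $c_0$ is chosen after all other constants in the proofs of the theorems.

## B Limitations

The results concern binary linear models with spherical inputs, and the constants depend on $d$. We do not analyze trainable attention layers or the range $B<Cn\log N$. The selection rule must keep one candidate per input, so discarding or relabeling examples is not covered. Neither is accumulating data across generations. Some restriction on the learner is necessary, since a learner could otherwise output $u_0$. For norm-bounded maximum likelihood, we prove the Gibbs law only over the stated horizons.

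## C One Generation: The Response Identity

Let $f_u=2\cdot\mathbf 1\{z>0\}$. This is the density of a signed input whose label is $\operatorname{sgn}\langle u,x\rangle$. The total variation distance between $f_u$ and $f_{\tilde u}$ is $\angle(u,\tilde u)/\pi$. We write $\mathbb E_f$ when the signed inputs are i.i.d. with density $f$.

**Lemma 1** (Verified Data). *Under any selection rule, the signed inputs are i.i.d. with a density $f=f_u+\rho$ such that $f\le2$ and $|\rho|\le2m(Bz)$. The vector*

$$b(\rho)=\frac{d-1}{2c_d}\int\rho(a)\,w\,d\mu(a)$$

*satisfies $|b(\rho)|\lesssim\eta$. Under self-verification with $u\ne\pm u_0$,*

$$b(\rho)=\kappa_d\,\eta\,v+O(\eta^2/\sin\alpha).$$

*Proof.* Let $q(x)$ be the probability that the kept label is $+1$. Then $f(a)=q(a)+1-q(-a)$. The kept label can differ from $\operatorname{sgn}z$ only if some candidate does, which has probability at most $m(Bz)$. This gives the bounds on $f$ and $\rho$, and (2) gives $|b(\rho)|\lesssim\eta$.

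Let $\chi(s)=1-\sigma(s)^N-\sigma(-s)^N$ be the probability that both labels are proposed at logit $s$. Then $0\le\chi\le m$. Substituting $p=\sigma(s)$ gives

$$\int_{\mathbb R}\chi=\int_0^1\frac{1-p^N-(1-p)^N}{p(1-p)}\,dp=2\int_0^1\frac{1-p^{N-1}}{1-p}\,dp=2H .$$

Under self-verification,

$$f(a)=1+\sigma(Bz)^N-\sigma(-Bz)^N+y^*(a)\chi(Bz).$$

Terms that depend only on $z$ contribute nothing to $b(\rho)$.

Write $w_v=\langle w,v\rangle$. Then $y^*(a)=\operatorname{sgn}(\cos\alpha\sin\phi+w_v\sin\alpha\cos\phi)$, which equals $\operatorname{sgn}w_v$ unless $|w_v|\le|\tan\phi|/\sin\alpha$. By symmetry in the directions orthogonal to $v$,

$$\int y^*(a)\,w\,dw=\Big(\int y^*(a)\,w_v\,dw\Big)v=\Big(\frac{\kappa_d}{d-1}+O\Big(\frac{|\phi|}{\sin\alpha}\Big)\Big)v .$$

By (2), replacing $\cos^{d-2}\phi$ by $\cos\phi$ in the next integral costs $O(\eta^2)$. Hence

$$\int\chi(B\sin\phi)\cos^{d-2}\phi\,d\phi=\frac1B\int_{-B}^B\chi+O(\eta^2)=2\eta+O(\eta^2),$$

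where we used $\int_{|s|>B}\chi\le B^{-1}\int|s|\,m(s)\,ds\lesssim H^2/B$. Combining the last two displays with (2) proves the formula. ∎

For a scale $\ell\in[1/n,1]$, define

$$h=\frac{u'-u}\ell,\qquad\Phi(h)=\frac{|h|^2}{1+|h|^2},\qquad\Gamma(h)=\frac h{1+|h|^2},\qquad\xi_\ell(u')=\ell\,P\,\Gamma(h).$$

Thus $\xi_\ell$ is the tangential step, smoothly truncated at length $\ell$.

**Lemma 2** (Response Identity). *For every equivariant learner and every $f=f_u+\rho$ as in Lemma 1,*

$$\mathbb E_f\Phi(h)=\mathbb E_{f_u}\Phi(h)+O(k^2),\qquad\mathbb E_f\,\xi_\ell=\lambda\,b(\rho)+O(k^2\ell).$$

*The scalar $\lambda$ does not depend on $\rho$, and $|\lambda-1|\lesssim\mathbb E_{f_u}\min\{1,|h|\}$.*

*Proof.* We use only that $f$ is a probability density with

$$\int|\rho|\,d\mu\lesssim\eta,\qquad\int|\phi|\,|\rho|\,d\mu\lesssim\eta^2.\tag{3}$$

Randomly permuting i.i.d. data does not change the law of $u'$, so we may assume that $A$ is symmetric in its arguments.

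**Step 1: Expansion in one example.** Let $F$ be bounded by $M$ and $O(nM)$-Lipschitz. Put $\Psi(a)=\mathbb E_{f_u}F(A(a,a_2,\dots,a_n))$. In the identity

$$f^{\otimes n}-f_u^{\otimes n}=\sum_{j=1}^nf^{\otimes(j-1)}\otimes\rho\otimes f_u^{\otimes(n-j)},$$

replacing every $f^{\otimes(j-1)}$ by $f_u^{\otimes(j-1)}$ costs at most $n^2\|\rho\|_1^2$ in $L^1$. Hence

$$\mathbb E_fF-\mathbb E_{f_u}F=n\int\rho\,\Psi\,d\mu+O(k^2M).$$

**Step 2: Moving the example to the equator.** Let $Q$ be the rotation in the plane of $u,w$ with $Qw=a$, so that $\|Q-I\|\le|\phi|$. By equivariance, $A(a,Qa_2,\dots,Qa_n)$ has the law of $QA(w,a_2,\dots,a_n)$. Each $Qa_j$ has density $f_{Qu}$, which is at total variation distance $|\phi|/\pi$ from $f_u$. Therefore $|\Psi(a)-\Psi(w)|\lesssim nM|\phi|$, and (3) gives

$$\mathbb E_fF-\mathbb E_{f_u}F=n\int\rho(a)\Psi(w)\,d\mu(a)+O(k^2M).\tag{4}$$

**Step 3: Symmetry.** Take $F=\Phi(h)$ and $M=1$. The function $\Psi$ is constant on the equator and $\int\rho\,d\mu=0$, so the first claim follows.

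Next take $F=\xi_\ell$ and $M=\ell$. Symmetry gives $\mathbb E_{f_u}\xi_\ell=0$, and $\Psi(Qw)=Q\Psi(w)$ for every orthogonal $Q$ fixing $u$. Since $\Psi(w)\perp u$, this forces $\Psi(w)=\psi w$ for a constant $\psi$. Now (4) is the second claim, with $\lambda=2c_dn\psi/(d-1)$.

**Step 4: Calibration by a rotation.** Let $R_\vartheta$ rotate $u$ toward $v$ by a small angle $\vartheta$, and take $f=f_{R_\vartheta u}$. The boundary of its support is $\tan\phi=-w_v\tan\vartheta$. So (3) holds with $\vartheta$ in place of $\eta$, and

$$b(\rho)=(d-1)\,\vartheta\int w_v\,w\,dw+O(\vartheta^2)=\vartheta v+O(\vartheta^2).$$

Equivariance gives $\mathbb E_f\xi_\ell=\mathbb E_{f_u}\xi_\ell(R_\vartheta u')$. Divide the second claim by $\vartheta$ and let $\vartheta\downarrow0$ with $n$ fixed:

$$\lambda v=\mathbb E_{f_u}\big[P\,D\Gamma(h)\,(vu^\top-uv^\top)u'\big].$$

Both $\|D\Gamma(h)-I\|$ and $|(vu^\top-uv^\top)u'-v|$ are $O(\min\{1,|h|\})$. This proves the bound on $\lambda$. ∎

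**Lemma 3** (Unavoidable Noise). *Every equivariant learner satisfies $\mathbb P_{f_u}\big(|u'-u|\ge\frac1{2n}\big)\ge\frac14$.*

*Proof.* The probability $p=\mathbb P_{f_u}(|u'-u|<\frac1{2n})$ does not depend on $u$. Choose $\tilde u\in\mathbb S$ with $|u-\tilde u|=1/n$. The two sample laws are within total variation distance $n\angle(u,\tilde u)/\pi\le1/2$. The open balls of radius $\frac1{2n}$ around $u$ and $\tilde u$ are disjoint, so $p+(p-\frac12)\le1$. ∎

## D Proof of Theorem 1: Universal Lower Bound

**Choice of scale.** Let $\ell=\delta r_*$, where $\delta\in(0,1)$ is a small constant. Taking $c_0\le\delta$ ensures $\ell\ge1/n$. Put $J=\mathbb E_{f_u}\Phi(h)\le1$, which does not depend on $u$. Lemma 3 gives $J\gtrsim(n\ell)^{-2}$. Since $n^2\eta\ell\le\delta$,

$$\frac\eta\ell+k^2\le\frac{\delta+\delta^2}{(n\ell)^2}\lesssim\delta J.\tag{5}$$

The implied constant does not depend on $\delta$.

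**A bounded potential.** Let $p=(u-u_0)/\ell$ and $W(u)=\Phi(p)$. Consider

$$R(p,h)=\Phi(p+h)-\Phi(p)-\langle\nabla\Phi(p),\Gamma(h)\rangle .$$

The function $\Phi$ and its first three derivatives are bounded, and $|\Gamma(h)-h|\le|h|^3$. Using Taylor's formula for $|h|\le1$ and boundedness for $|h|>1$, we get $|R|+|\nabla_pR|\lesssim\Phi(h)$. Also $R(0,h)=\Phi(h)$ and $\min\{1,|p|\}\lesssim\sqrt{W(u)}$. Therefore

$$R(p,h)\ge\big(1-C\sqrt{W(u)}\big)\Phi(h).$$

Because $u$ and $u'$ are unit vectors, $\Gamma(h)=\xi_\ell/\ell-\frac\ell2\Phi(h)\,u$. Together with $|\nabla\Phi(p)|\lesssim\sqrt{W(u)}$, this yields

$$W(u')-W(u)\ge\ell^{-1}\langle\nabla\Phi(p),\xi_\ell\rangle+\big(1-C\sqrt{W(u)}\big)\Phi(h).$$

Take expectations and apply Lemmas 1 and 2, noting that $|\lambda|\lesssim1$. By (5), for small enough $\delta$,

$$\mathbb E_fW(u')-W(u)\ge\big(1-C\sqrt{W(u)}-C\delta\big)J\ge\big(\tfrac12-C_1W(u)\big)J,$$

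where $C_1\ge1$ does not depend on $\delta$.

**Solving the recurrence.** Let $\bar W_t=\mathbb EW(u_t)$. Then $\bar W_0=0$ and $\bar W_t\ge(1-C_1J)\bar W_{t-1}+J/2$. If $C_1J\le1$, this gives

$$\bar W_T\ge\frac{1-(1-C_1J)^T}{2C_1}\gtrsim\min\{1,JT\}.\tag{6}$$

If $C_1J>1$, it gives $\bar W_T+C_1\bar W_{T-1}\ge J/2>1/(2C_1)$. In both cases,

$$\max\{\bar W_{T-1},\bar W_T\}\gtrsim\min\{1,T/(n\ell)^2\}.$$

Now use $\ell^2W(u)\le\pi^2\min\{\mathrm{Err}(u),r_*\}^2$ to obtain the first claim. The second follows from $\min\{\mathrm{Err},r_*\}^2\le r_*\mathrm{Err}$. ∎

## E Proof of Theorem 2: Error Curve

From now on the learner is maximum likelihood. For $\zeta\in u^\perp$, let $\exp_u(\zeta)=\cos|\zeta|\,u+\sin|\zeta|\,\zeta/|\zeta|$. Write $u'=\exp_u(\zeta)$ with $|\zeta|=\angle(u,u')$. Let $L(s)=\log(1+e^{-s})$.

**Lemma 4** (Step Tails). *Let $k\le1/100$. If $f=f_u$, or if $f$ arises from any selection rule, then $\mathbb P_f(|\zeta|\ge r)\le Ce^{-cnr}$ for all $r\ge0$.*

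*Proof.* It suffices to treat $1/n\le r\le1$. Put $\Lambda=B^{-1}\sum_jL(B\langle u,a_j\rangle)$. Since $L(s)\ge\max\{0,-s\}$ and $u'$ fits at least as well as $u$,

$$-\langle u',a_j\rangle\le\Lambda\quad\text{for all }j.$$

Let $t=n/B$, so that $t\le tH=k$. For $z\ge0$ we have $L(Bz)\le e^{-Bz}$ and $f\le2$. For $z<0$ we have $L(Bz)\le1+B|\phi|$ and $f\le2m(2B\phi/\pi)$. Using $e^x-1\le xe^x$,

$$\mathbb E_f\big[e^{tL(Bz)}-1\big]\lesssim\frac tB\Big(1+\int_0^\infty(1+s)e^{t(1+s)}m(2s/\pi)\,ds\Big)\lesssim\frac{tH^2}B=\frac{k^2}n.$$

Independence gives $\mathbb E_fe^{n\Lambda}\le C$.

Fix a $\frac14$-net $\{v_i\}$ of the equator of size $O(1)$, and let

$$D_i=\{a:\ |w-v_i|\le\tfrac14,\ \ r/40\le\phi\le r/20\}.$$

On $D_i$ we have $Bz\ge B/(50n)\ge2H$, so $m(Bz)\le1/2$ and $f\ge1$. Each $D_i$ therefore has probability at least $cr$. With probability at least $1-Ce^{-cnr}$, each of them contains a data point.

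On that event, suppose $u'=\cos\vartheta\,u+\sin\vartheta\,v'$ with $\vartheta\in[r,\pi]$ and $v'$ on the equator. Choose $i$ with $|v_i+v'|\le\frac14$ and a data point $a\in D_i$. Then $\langle v',w\rangle\le-\frac12$, so

$$\Lambda\ge-\langle u',a\rangle\ge\tfrac12\cos\phi\sin\vartheta-\sin\phi\cos\vartheta .$$

The right side is at least $r/4$ if $\vartheta\le\pi/2$, and at least $\sin\phi\ge r/50$ otherwise. Markov's inequality for $e^{n\Lambda}$ finishes the proof. ∎

**Lemma 5** (Mean Step). *Under Assumption 1, for any selection rule, $\mathbb E_f\zeta=b(\rho)+O(\eta k^{1/3}+n^{-3})$.*

*Proof.* We have $|\zeta-\xi_\ell|\lesssim|\zeta|^3/\ell^2$. Lemmas 2 and 4 give $|\lambda-1|\lesssim1/(n\ell)$, and hence

$$|\mathbb E_f\zeta-b(\rho)|\lesssim\frac1{n^3\ell^2}+\frac\eta{n\ell}+k^2\ell .$$

Take $\ell=\min\{1,k^{-2/3}/n\}$. Each term is then $O(\eta k^{1/3}+n^{-3})$. ∎

**Lower bound.** In the notation of Appendix D, Lemma 4 gives $J\lesssim(n\ell)^{-2}\le(c_0/\delta)^2$. So $C_1J\le1$ for small $c_0$, and (6) gives the lower bound at time $T$ itself.

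**Upper bound when $n^2\eta\le1$.** Write $\alpha'=\angle(u',u_0)$. The map $\exp_u$ is 1-Lipschitz and $\exp_u(\alpha v)=u_0$, so

$$\alpha'\le|\alpha v-\zeta|.\tag{7}$$

Lemmas 1, 4 and 5 give $|\mathbb E_f\zeta|+\mathbb E_f|\zeta|^2\lesssim n^{-2}$. Squaring (7) yields $\mathbb E_f\alpha'^2\le\alpha^2+C/n^2$. Hence $\mathbb E\,\mathrm{Err}(u_T)^2\lesssim\min\{1,T/n^2\}$, as required.

**Upper bound when $n^2\eta>1$.** Let $\nu=c_1n^2\eta$ for a small constant $c_1\le1$, and let $V(u)=\cosh(\nu\alpha)$. We claim that

$$\mathbb E_fV(u')\le(1-\nu\eta/4)\,V(u)+C\nu\eta.\tag{8}$$

The function $g(x)=\cosh(\nu|x|)$ has Hessian at most $\nu^2g(x)I$, and $g(x+y)\le g(x)e^{\nu|y|}$. Since $\nu\le c_0n$, Lemma 4 gives $\mathbb E_f|\zeta|^2e^{\nu|\zeta|}\lesssim n^{-2}$. By (7) and Taylor's formula, for small $c_1$,

$$\mathbb E_fV(u')\le V(u)-\nu\sinh(\nu\alpha)\langle\mathbb E_f\zeta,v\rangle+\tfrac14\nu\eta\,V(u).\tag{9}$$

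Let $C_2$ be a large constant. There are three cases.

- **$\sin\alpha\ge C_2\eta$.** We have $\kappa_d\ge(d-1)\int w_v^2\,dw=1$ and $n^{-3}\le\eta/n$. Lemmas 1 and 5 give $\langle\mathbb E_f\zeta,v\rangle\ge\eta/2$. Now (8) follows from (9) and $\sinh\ge\cosh-1$.

- **$\alpha\le2C_2\eta$.** Here $\nu\alpha\lesssim k^2$, so $V(u)\lesssim1$. Also $|\mathbb E_f\zeta|\lesssim\eta$, and (9) again gives (8).

- **$\pi-\alpha\le2C_2\eta$.** The triangle inequality at $-u_0$ gives $0\le\alpha'\le\alpha-X$, where $X=|\zeta|-4C_2\eta$. So (7) holds with $Xv$ in place of $\zeta$. So does (9), because $|X|\le|\zeta|+1/n$. The sample laws under $f$ and $f_u$ differ by $O(k)$ in total variation, so Lemma 3 gives $\mathbb E_fX\ge c/n-4C_2\eta\ge\eta/2$. Conclude as in the first case.

Iterating (8) from $V(u_0)=1$ gives $\mathbb EV(u_T)-1\lesssim\min\{1,\nu\eta T\}$. Since $\nu^2\alpha^2\le2(V-1)$,

$$\mathbb E\,\mathrm{Err}(u_T)^2\lesssim\min\{\nu^{-2},\eta T/\nu\}\asymp\min\{r_*^2,T/n^2\}.\qquad∎$$

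**Proof of Corollary 1.** For the upper bound, take the least $N\ge2$ with $H\ge C'B/(n^2\varepsilon)$, where $C'$ is a large constant. Then $\log N\le H\le1+C'B/(n^2\varepsilon)$. Thus $k\le n/B+C'/(n\varepsilon)$, and Assumption 1 holds once $C$ is large. Theorem 2 bounds the expected error by $\varepsilon$.

For the lower bound, suppose $N$ achieves error $\varepsilon$. If $k>c_0$, then $H>c_0B/n\ge c_0B/(n^2\varepsilon)$. Otherwise Theorem 1 gives $r_*\lesssim\varepsilon$, which forces $H\gtrsim B/(n^2\varepsilon)$ because $\varepsilon\le c$. Finally, $\log N\gtrsim H\ge1$. ∎

## F Proof of Theorem 3: Gibbs Law

Constants in this appendix may also depend on $\omega$. The hypotheses give $k=O(1/n)$ and $B\gtrsim n^2$, so Assumption 1 holds for large $n$.

**Step 1: The variable $Z$.** Let $M(h)=\min_i(z_i+\langle h,w_i\rangle)$. Almost surely, $M$ is locally a minimum of finitely many affine functions and tends to $-\infty$ as $|h|\to\infty$. So it has a maximizer. At any maximizer, some convex combination of the active $w_i$ vanishes.

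Almost surely any $d-1$ of the $w_i$ are linearly independent. The vectors with positive weight in that combination therefore span $\mathbb R^{d-1}$. Every nonzero displacement has negative inner product with one of them, so the maximizer is unique.

For $d=2$ we have $M(h)=\min\{E_++h,E_--h\}$, where $E_\pm$ are independent exponential variables with mean $\pi$. Thus $Z=(E_--E_+)/2$ and $\mathbb E Z^2=\pi^2/2$. Since $\kappa_2=1$, we get $K_2=4/\pi$.

**Step 2: The noise of one generation.** We show that $n\zeta$ converges in law to $Z$, identifying $u^\perp$ with $\mathbb R^{d-1}$. The sample laws under $f$ and $f_u$ differ by $O(k)$ in total variation, so we may work under $f_u$.

The points $(n\phi_j,w_j)$ converge to the Poisson process of Section 4.4. Hence

$$M_n(h)=n\min_j\langle\exp_u(h/n),a_j\rangle$$

converges in law to $M$, uniformly on compact sets.

For $s\ge0$ we have $e^{-s}/2\le L(s)\le e^{-s}$, and for $s<0$ we have $L(s)\ge1/2$. Comparing the loss of $u'$ with the loss at a maximizer of $M_n$ gives

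$$\max\{M_n(n\zeta),0\}\ge\sup M_n-\frac nB\log(2n).$$

The last term tends to zero. Also $\sup M_n\ge M_n(0)$, which converges in law to a positive variable. So $n\zeta$ maximizes $M_n$ up to $o_{\mathbb P}(1)$, and it is tight by Lemma 4.

The argmax theorem states that tight near-maximizers of processes converging locally uniformly in law converge to the unique maximizer of a continuous limit [van der Vaart and Wellner, 1996, Theorem 3.2.2]. It gives $n\zeta\Rightarrow Z$. Lemma 4 gives convergence of second moments, and Lemma 3 gives $\mathbb E|Z|^2>0$. By isotropy, uniformly over $u$ and the selection rule,

$$n^2\,\mathbb E_f\,\zeta\zeta^\top=2DP+o(1),\qquad D=\frac{\mathbb E|Z|^2}{2(d-1)}\in(0,\infty).$$

**Step 3: The generator.** Let $F$ be smooth on $\mathbb S$, and let $\Delta$ be the spherical Laplacian. Taylor's formula, Step 2 and Lemma 4 give, uniformly,

$$n^2\,\mathbb E_f[F(u')-F(u)]=\langle n^2\mathbb E_f\zeta,\nabla F(u)\rangle+D\Delta F(u)+o(1).\tag{10}$$

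By Lemmas 1 and 5, the vector $n^2\mathbb E_f\zeta$ is bounded. Under self-verification it converges to $\kappa_d\omega v=-\pi\kappa_d\omega\nabla\mathrm{Err}$, uniformly on $\{\sin\alpha\ge s\}$ for each $s>0$. If $\omega=0$, it converges uniformly to zero under every selection rule. Away from $\pm u_0$, the limiting generator is therefore

$$\mathcal LF=D\big(\Delta F-\beta\langle\nabla\mathrm{Err},\nabla F\rangle\big),\qquad\beta=\pi\kappa_d\omega/D=K_d\omega .$$

We set the drift to zero at $\pm u_0$.

**Step 4: Time spent near $\pm u_0$.** Fix a unit vector $e\perp u_0$ and $s\in(0,\frac12]$. Let $F(u)=g(\langle u,e\rangle)$, where $g(x)=\sqrt{s^2+x^2}$. Then $|\nabla F|\le1$, and with $x=\langle u,e\rangle$,

$$\Delta F=(1-x^2)g''(x)-(d-1)xg'(x)\ge\frac{\mathbf 1\{|x|\le s\}}{4s}-(d-1).$$

Note that $|x|\le\sin\alpha$. Fix an integer $S\ge1$ and sum (10) over any $Sn^2$ consecutive generations. For large $n$, the expected number of these generations with $\sin\alpha\le s$ is at most $CSs\,n^2$.

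**Step 5: The diffusion limit.** Take the last $Sn^2$ generations up to $T$, rescale time by $n^2$, and interpolate linearly. The increments have conditional mean $O(n^{-2})$ and conditional fourth moment $O(n^{-4})$. Burkholder's inequality and Kolmogorov's criterion give tightness.

Every subsequential limit solves the martingale problem for $\mathcal L$ on $[0,S]$. To see this, replace the limiting drift in (10) by a uniformly bounded continuous field that agrees with it on $\{\sin\alpha\ge s\}$. Step 4 bounds the resulting error by $O(Ss)$ for each test function. The same bound holds for the limit process, because time spent in the open set $\{\sin\alpha<s\}$ is lower semicontinuous in the path. Now let $s\downarrow0$.

**Step 6: Equilibrium.** The drift is bounded. By Girsanov's theorem, the martingale problem has a unique solution for each initial law. Over unit time, that solution has a density $G$ with respect to the Brownian motion generated by $D\Delta$, and the Brownian expectation of $1/G$ is at most $C$.

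The heat kernel at time one is bounded below. The Cauchy–Schwarz inequality therefore shows that the transition kernel satisfies $\mathcal P_1(u,E)\ge c\,\mu(E)^2$ for all $u$ and all Borel sets $E$. Apply this to whichever of $E$ and its complement has measure at least $1/2$. We obtain

$$|\mathcal P_1(u,E)-\mathcal P_1(\tilde u,E)|\le1-c/4\quad\text{for all }u,\tilde u,E.$$

So $\mathcal P_1$ is a strict contraction in total variation.

For a smooth potential, the Gibbs measure is invariant by integration by parts. Smooth $\mathrm{Err}$ in shrinking neighborhoods of $\pm u_0$, keeping the gradients bounded. The Gibbs measures and the Girsanov densities both converge in $L^1$, so $\pi_\beta$ is invariant for $\mathcal L$.

Every subsequential limit law of $u_T$ is thus within $(1-c/4)^S$ of $\pi_\beta$ in total variation. Letting $S\to\infty$ proves convergence. Finally, under $\mu$ the error has mean $1/2$, and for $d=2$ it is uniform on $[0,1]$. This gives both formulas for the expected error. ∎

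## G Proof of Theorem 4: Norm-Bounded Maximum Likelihood

Call the data *separable* if some vector has positive inner product with every $a_j$.

**Lemma 6** (Separability). *Under any selection rule, the data generated from $\mathcal G_u$ fail to be separable with probability $O(k^2)$. For $d\ge3$, this probability is also $O(k^{5/2})$.*

*Proof.* Write $z_j=\langle u,a_j\rangle$. Lemma 1 and (2) give

$$\mathbb P(|z_j|\le t)\lesssim t,\qquad\mathbb E\big[|z_j|^p;\,z_j\le0\big]\lesssim\eta^{p+1}\quad(p=1,\tfrac32).$$

Suppose the data are not separable, and let $z_i\le z_j$ be the two smallest values. Then $z_i\le0$. If $z_j>|z_i|$, the vector $u+ta_i$ would separate the data for $|z_i|<t<z_j$. Hence $|z_j|\le|z_i|$. A union bound over pairs gives probability $O(n^2\eta^2)$.

Now let $d\ge3$ and $g=|a_i+a_j|$, which lies in $(0,2]$ almost surely. If every other $z_l$ exceeded $2|z_i|/g$, then $u+t(a_i+a_j)$ would separate the data for $t$ slightly above $2|z_i|/g^2$. So some third point has $|z_l|\le2|z_i|/g$.

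For a fixed pair $(i,j)$ and given $a_i,a_j$, such a point exists with probability $O\big((n|z_i|/g)^{1/2}\big)$, by $\min\{1,x\}\le\sqrt x$. Also $g\ge\cos\phi_j\,|\sin\angle(w_i,w_j)|$, and $|\sin\angle(w_i,\cdot)|^{-1/2}$ is integrable on the equator when $d\ge3$. Therefore

$$\int_{|z_j|\le|z_i|}g^{-1/2}\,d\mu(a_j)\lesssim|z_i|.$$

The union bound over pairs is now $O\big(n^{5/2}\,\mathbb E[|z_i|^{3/2};z_i\le0]\big)=O(k^{5/2})$. ∎

**Coupling.** On separable data, moving $\theta$ along a separating vector strictly increases the likelihood. Every maximizer over the ball then has norm $B$. We can therefore couple the norm-bounded loop with the loop on $\mathbb S$ so that $\theta_t=Bu_t$ until the first nonseparable dataset. By Lemma 6, the coupling fails by time $T$ with probability $O(Tk^2)$, and with probability $O(Tk^{5/2})$ if $d\ge3$. Since $k=O(1/n)$ in Theorem 3, part (b) follows.

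**Part (a).** Use the notation of Appendix D. Appendix E showed that $C_1J\le1$. Take $T=\lfloor1/(C_1J)\rfloor$, so that $C_1JT\ge1/2$. By (6),

$$\bar W_T\ge\frac{1-e^{-1/2}}{2C_1}.$$

By (5), the coupling fails with probability $O(Tk^2)=O(\delta)$. Since $W\le1$, choosing $\delta$ small gives $\mathbb E[W(u_T);\text{ the coupling holds}]\gtrsim1$. Finally $W(u)\le\pi\,\mathrm{Err}(u)/\ell$, so $\mathbb E\,\mathrm{Err}(\mathcal G_T)\gtrsim\ell\asymp r_*$. ∎

**Proof of Corollary 2.** Here $H\lesssim n$. Thus $n^2H/B\to0$, $T/n^2\to\infty$ and $Tk^2=O(1/n)$. Theorem 4(b) with $\omega=0$ applies to every selection rule and gives $\mathbb E\,\mathrm{Err}(\mathcal G_T)\to1/2$. With two labels, $C_0\ge1/2$ and $C_\gamma\le2$ always hold.

By Lemma 4, the coupling and a union bound, with probability tending to one all $T$ models have norm $B$ and all steps have angle $O(\log n/n)$. Each model, and the verified label distribution it generates, is within input-averaged total variation $O(\eta)$ of that model's deterministic predictions. The triangle inequality gives the claimed bounds on total variation.

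It remains to bound $\epsilon(\gamma)$. When the coupling holds, the set $\{x:\mathcal G_T(\boldsymbol y_\gamma^+\mid x)\ge1-\tau\}$ has measure at least $1-\mathrm{Err}(\mathcal G_T)-O_\tau(1/B)$. This exceeds $1/n$ with probability tending to one, because the limiting error has no atom at $1$. Since $\tau<1/2$, a prediction on this set can be wrong only if $\boldsymbol y^+_\gamma(x)$ contains both labels. That requires $B|\langle u_0,x\rangle|\le\gamma$, which has measure $O(\gamma/B)$. The conditional error is therefore $O(\gamma n^{-3})$, which is at most $1/n$ for large $n$. ∎
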